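# THE SKELETON OF THE LINEAR ORDERING POLYTOPE: MONOTONE PATHS, CLIQUES AND COLOURINGS

Claude

*Autonomous unpublished manuscript*

Let $G_n$ be the skeleton of the linear ordering polytope on $n$ nodes, a graph of diameter two. We show that its monotone diameter, taken over objective functions with distinct values on the vertices, is exactly $\lfloor (9n-5)/11\rfloor$. We also determine its clique number, chromatic number and stability number up to factors polynomial in $n$. They are $2^n$, $\;4^n n^{-(3/4)\log_2 n}$, and $n!$ divided by the latter. For the acyclic subgraph polytope of the complete digraph, the clique number and the chromatic number are larger by a factor of at most two.

*Key words:* Linear Ordering Polytope, Acyclic Subgraph Polytope, Skeleton, Monotone Diameter, Chromatic Number.

## 1. Introduction and notation

Grötschel, Jünger and Reinelt (1985) study the linear ordering polytope $P^n_{\rm LO}$ as a face of the acyclic subgraph polytope $P^n_{\rm AC}$. They record two properties of its skeleton $G_n$: it is hamiltonian, and by a theorem of Young (1978) it has diameter two. They conclude that in principle two steps along edges lead from any vertex to any other.

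We ask what becomes of this picture in the presence of an objective function. How many steps are needed if every step has to improve the objective? How many different values must a function on the vertices take if it is to have no ties along edges? The first number is the monotone diameter and the second is the chromatic number. We show that the monotone diameter equals $\lfloor(9n-5)/11\rfloor$, and that

$$\omega(G_n)=2^n\,n^{O(1)},\qquad \chi(G_n)=4^n\,n^{-\frac34\log n+O(1)},\qquad \alpha(G_n)=\frac{n!}{4^n}\,n^{\frac34\log n+O(1)}.$$

Here $\omega,\chi,\alpha$ are the clique, chromatic and stability numbers, $\log$ is to base two, and $O(1)$ is bounded in absolute value.

Adjacency on $P^n_{\rm LO}$ was characterized by Young (1978); Katthän (2013) closed a gap in the proof. The best earlier lower bound we know for $\omega(G_n)$, and for $\chi(G_n)$, is $2^{\lfloor n/2\rfloor}$. It is due to Maksimenko (2017), who found a Boolean quadric polytope among the faces. We know of no earlier work on the monotone diameter of $P^n_{\rm LO}$; see Rispoli (1992) for matching polytopes. For the skeleton of the assignment polytope, stable sets were studied by Kane, Lovett and Rao (2019) and by Coregliano and Jeronimo (2022). Our construction of large stable sets adapts their recursive halving. The matching upper bound uses a theorem of Frankston, Kahn, Narayanan and Park (2021) on spread families. The idea of applying spreadness to extremal families of permutations is taken from Kupavskii and Zakharov (2024).

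Let $V=\{1,\dots,n\}$. We identify a linear ordering $\sigma$ of $V$ with its acyclic tournament and with the corresponding vertex of $G_n$, and we write $x^\sigma$ for its incidence vector. A *block* of $\sigma$ is a nonempty set of consecutive nodes.

It will be convenient to put a new node $0$ in front of $\sigma$ and to close the sequence to a cycle. Thus $\sigma$ is also a cyclic ordering of $V_0:=V\cup\{0\}$. Throughout, $N:=n+1$. An *interval* of $\sigma$ is a nonempty proper subset $A\subset V_0$ of cyclically consecutive nodes, and $\sigma|A$ is the linear ordering in which $A$ is traversed. A *split* of $\sigma$ is a partition $\{A,B\}$ of $V_0$ into two intervals with at least two nodes each.

## 2. Adjacency, splits

An *inversion* of two orderings $\sigma,\tau$ is a pair of nodes which they order differently. Call two inversions $ij$ and $ik$ *related* if $jk$ is not an inversion. The equivalence classes generated by this relation are called *classes*. The following description goes back to Gallai (1967); see Katthän (2013, Propositions 3.2, 3.10 and 3.11).

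**(2.1) Theorem.** *For any two orderings $\sigma,\tau$ there is a unique rooted tree $T=T(\sigma,\tau)$ with the following properties. The root is $V$ and the leaves are the singletons. Every inner member of $T$ is a common block of $\sigma$ and $\tau$, is partitioned by its $k\ge2$ children, and is of one of three types:*

- *parallel: $\sigma$ and $\tau$ order the children in the same way;*
- *serial: they order the children in opposite ways;*
- *prime: $k\ge4$, and no set of between $2$ and $k-1$ children is consecutive in both orderings.*

*No serial member has a serial child, and no parallel member has a parallel child.*

*The classes are the following sets: for each prime member, the inversions joining different children; for each serial member and any two of its children, the pairs joining these two children.*

The next two lemmas put the criterion of Young and Katthän into the form we need.

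**(2.2) Lemma.** *Let $\rho$ be a vertex of the smallest face of $P^n_{\rm LO}$ containing $\sigma$ and $\tau$. Then $\rho$ agrees with $\sigma$ on all non-inversions, and it agrees with $\sigma$ or with $\tau$ on the whole of each class. Every member of $T(\sigma,\tau)$ is a block of $\rho$.*

**Proof.** Every valid inequality that is tight for $\sigma$ and $\tau$ is tight for $\rho$. The trivial inequalities give the first claim.

Let $ij$ and $ik$ be related, with $j$ before $k$ in both orderings. Then one ordering contains $\langle i,j,k\rangle$ and the other $\langle j,k,i\rangle$. Both satisfy $x_{jk}=1$ and the 3-dicycle inequality $x_{ij}+x_{jk}+x_{ki}\le 2$ with equality. Hence $x^\rho_{ij}=x^\rho_{ik}$, which gives the second claim.

Finally let $M$ be a member of $T$ and $v\notin M$. The pairs joining $v$ to $M$ are all non-inversions or all in one class. So in $\rho$ the node $v$ precedes all of $M$ or follows all of $M$. □

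**(2.3) Lemma.** *Two different orderings $\sigma,\tau$ are nonadjacent if and only if they have a common split $\{A,B\}$ with $\sigma|A\ne\tau|A$ and $\sigma|B\ne\tau|B$.*

**Proof.** Given such a split, let $0\in B$. Exchanging $\sigma|A$ and $\tau|A$ yields two further orderings $\sigma',\tau'$ with $x^{\sigma'}+x^{\tau'}=x^\sigma+x^\tau$. So $\sigma$ and $\tau$ are nonadjacent.

Conversely, if they are nonadjacent, there are at least two classes by (2.2). If $T$ has two inner members that are not parallel, let $A$ be one which does not contain the other. Otherwise $T$ has a serial member with at least three children, and we let $A$ be the union of its first two children. In both cases $A$ is a common block which contains some but not all inversions. Then $\{A,V_0\setminus A\}$ is the required split. □

The criterion gives no special role to the node $0$. Hence every permutation of $V_0$ induces an automorphism of $G_n$, a symmetry known from Bolotashvili, Kovalev and Girlich (1999) and Fiorini (2001). In particular, $G_n$ is vertex-transitive.

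**(2.4) Lemma.** *Let $V_0$ be partitioned into nonempty sets $A,B$ of sizes $a,b$. The orderings having $A$ as an interval induce in $G_n$ the Cartesian product $G_a\,\square\,G_b$, by way of $\sigma\mapsto(\sigma|A,\sigma|B)$.*

**Proof.** Fix $\sigma|B$. By symmetry we may assume $0\in B$. Fixing all variables $x_{ij}$ with $\{i,j\}\not\subseteq A$ then defines a face which is a copy of $P^a_{\rm LO}$. The same argument applies with $A$ and $B$ exchanged. Orderings which differ in both coordinates are nonadjacent by (2.3). □

Thus prescribing the ordering inside an interval amounts to contracting the interval to one node. Repeated use of (2.4) gives two facts. Prescribing disjoint directed paths with $s\le n-1$ arcs in total leaves a copy of $G_{n-s}$. Permuting $k$ consecutive blocks, with everything else fixed, gives a copy of $G_k$.

## 3. Monotone paths on $P^n_{\rm LO}$

Call a linear objective function *generic* if it takes distinct values on the vertices. A path in $G_n$ is *monotone* if the objective increases along it. The *monotone diameter* is the least $d$ such that, for every generic objective, the maximizer can be reached from every vertex by a monotone path of length at most $d$.

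Give the inner members of a tree $T$ as in (2.1) the following weights: $0$ if parallel, $1$ if prime, $1$ if serial with two children, and $2$ if serial with more children. Let $w(T)$ be the total weight.

**(3.1) Lemma.** *The monotone diameter of $P^n_{\rm LO}$ is the maximum of $w(T(\sigma,\tau))$ over all pairs $\sigma,\tau$.*

**Proof.** Let $c$ be generic with maximizer $\tau$, and let $T=T(\sigma,\tau)$. An ordering in which all members of $T$ are blocks is given by choosing an order of the children of each inner member $M$. Its value is a sum of terms $c_M$, each a generic linear function of the order chosen at $M$. The ordering $\tau$ maximizes each $c_M$.

Starting from $\sigma$, we correct the members one at a time, each within its copy of $G_k$. For a prime member, or a serial member with two children, one step suffices by (2.3). At any other serial member, $\sigma$ has the reverse of the best order. This is the worst order, since the values of an order and its reverse have a constant sum. As $G_k$ has diameter two, these two orders have a common neighbour, and the path through it is monotone. Altogether we use $w(T)$ steps.

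Conversely, let $\sigma,\tau$ be given, and let $F$ be the smallest face containing them. Take a generic objective maximized by $\tau$, and add a large multiple of an objective whose set of maximizers is $F$. Every monotone path from $\sigma$ then stays in $F$, so by (2.2) all members of $T$ remain blocks along it.

A step cannot change the orders at two members $M,M'$. For if $M'\not\subseteq M$, the split $\{M,V_0\setminus M\}$ would contradict (2.3). Nor can a step reverse the order of $k\ge3$ children, again by (2.3). So at least $w(T)$ steps are needed. □

**(3.2) Theorem.** *For $n\ge1$ the monotone diameter of $P^n_{\rm LO}$ is $\lfloor (9n-5)/11\rfloor$.*

**Proof.** Let $T$ have weight $w$, and let $k$ denote the number of children of a member. The numbers $k-1$ add up to $n-1$, and no member has weight above $k-1$. Hence

$$n-1-w\ \ge\ \sum_{\rm parallel}(k-1)+\sum_{\rm prime}(k-2).$$

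Every serial member is the root or a child of a parallel or prime member. Therefore

$$w\ \le\ 2+\sum_{\rm parallel}2k+\sum_{\rm prime}(2k+1).$$

We have $2k\le\frac92(k-1)$ for $k\ge2$, and $2k+1\le\frac92(k-2)$ for $k\ge4$. It follows that $w\le2+\frac92(n-1-w)$, that is, $11w\le9n-5$.

Now let $w=\lfloor(9n-5)/11\rfloor$, and write $n-1-w=2r+p$ with $p\in\{0,1\}$. The inequality $w\le2+\frac92(2r+p)$ gives $w\le 2+9r+4p$. The inequality $3w\ge n-1$ gives $w\ge r$.

Take a tree with $r$ prime members of four children each and $p$ parallel members of two children. It has $1+3r+p$ leaves and $1+4r+2p$ members in all. Above any of these members we may insert a serial member whose other children are one or two new leaves. This raises both the weight and the number of leaves by one or two. Since $0\le w-r\le2(1+4r+2p)$, we can raise them by exactly $w-r$.

The resulting tree has weight $w$ and $n$ leaves. It is of the form $T(\sigma,\tau)$: at the prime members use the orders $\langle1,2,3,4\rangle$ and $\langle2,4,1,3\rangle$. □

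## 4. Cliques of $G_n$

**(4.1) Theorem.** *For $n\ge2$,*

$$\frac{2^n}{18(n+1)^4}\ \le\ \omega(G_n)\ \le\ 2^n .$$

**Proof.** Let $Q$ be a clique. Call a set $A$ *rigid* if all members of $Q$ having $A$ as an interval order it in the same way. Singletons are rigid. A clique in a Cartesian product is constant in one coordinate, so by (2.4) every interval or its complement is rigid.

Write $\sigma\in Q$ as $(v_1,\dots,v_N)$, starting at any node. Let $i\le N-1$ be largest such that $A=\{v_1,\dots,v_i\}$ is rigid. Then $\{v_{i+2},\dots,v_N\}$ is empty or rigid. So $\sigma$ is the only member of $Q$ in which $A$ is an interval followed immediately by $v_{i+1}$. The $N$ starting nodes give $N$ different pairs $(A,v_{i+1})$. There are $N2^{N-1}$ pairs $(A,v)$ with $v\notin A$, and hence $|Q|\le2^n$.

For the lower bound identify $V_0$ with $\mathbb Z_N$. A *lift* is a set $X\subseteq\mathbb Z_{2N}$ containing exactly one of $i,\,i+N$ for each $i$. Reading $X$ around $\mathbb Z_{2N}$ and reducing modulo $N$ gives a cyclic ordering $\sigma_X=\sigma_{X+N}$. As linear orderings, these list a subset of $V$ increasingly and then its complement increasingly. They form a set $\mathcal D$ of $2^n-n\ge2^{n-1}$ vertices.

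Suppose that $\sigma_X$ and $\sigma_Y$ are different and nonadjacent, and take a split as in (2.3). The lifts in $X$ of its two sides span disjoint segments of $\mathbb Z_{2N}$. One of these segments, say $J$, has at most $N$ elements. Let $C$ be the corresponding side, and let $\bar J\supseteq C$ be the image of $J$ in $\mathbb Z_N$. Then $\sigma_X|C$ is the order of $C$ along $\bar J$. Moreover, $J$ and $C$ determine the lift in $X$ of each node of $\bar J$: it lies in $J$ exactly when the node is in $C$. Define $J',C',\bar J'$ for $Y$ in the same way.

We claim that $\bar J\cup\bar J'=\mathbb Z_N$. This is clear if $C\ne C'$. If $C=C'$, the two segments start at different nodes of $C$, because $\sigma_X|C\ne\sigma_Y|C$. Their complements are then different, possibly empty, gaps of $C$ in $\mathbb Z_N$, and so they are disjoint.

Consequently $(X,Y)$ is determined by $J$, by $J'$, by whether $C=C'$, and by one bit for each node:

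- for a node of $\bar J\cap\bar J'$, whether it lies in $C$;
- for a node outside $\bar J$, its lift in $X$;
- for a node outside $\bar J'$, its lift in $Y$.

This leaves at most $2(2N^2)^2\,2^N$ pairs $(X,Y)$. Each ordered pair of vertices of $\mathcal D$ arises from at least four pairs of lifts. So the complement of $G_n$ has average degree at most $8N^4$ on $\mathcal D$. By Turán's theorem, $\mathcal D$ contains a clique of size at least $2^{n-1}/(8N^4+1)$. □

## 5. Stable sets and colourings of $G_n$

Set

$$\alpha_n:=\alpha(G_n),\qquad \psi_n:=4^n\alpha_n/n!\,.$$

We shall show that $\psi_n$ gains a factor of order $n^{3/2}$ when $n$ is doubled. We begin with the construction.

**(5.1) Lemma.** *Let $n\ge3$ and $a=\lceil N/2\rceil$. Then $\psi_n\ge N^{3/2}\psi_a/64$.*

**Proof.** Let $b=N-a\le a$. Sorting the orderings by their first node shows $\alpha_m\le m\alpha_{m-1}$, and hence $\alpha_b/b!\ge\alpha_a/a!$.

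Put $q=\lceil a!/\alpha_a\rceil$. Take $q$ independent random images of a maximum stable set of $G_a$ under automorphisms. They miss a given vertex with probability at most $1/e$. So half of the vertices of $G_a$ can be coloured properly with colours from $\mathbb Z_q$, and the same holds for $G_b$.

Adding the two colours gives a proper colouring of a quarter of the vertices of $G_a\,\square\,G_b$. By (2.4), $\alpha_n\ge a!\,b!/(4q)\ge b!\,\alpha_a/8$. Thus

$$\psi_n\ \ge\ \frac{N\,4^{n-a}}{8\binom Na}\,\psi_a .$$

Now use $4^{n-a}\ge2^N/8$ and $\binom Na\le2^N/\sqrt N$. □

For the converse we show that a constant fraction of an extremal stable set shares one nearly balanced split. We need the following result of Frankston, Kahn, Narayanan and Park (2021, Theorem 1.6 and Remark 2.2).

**(5.2) Theorem.** *There are a constant $L_0$ and a function $\eta(\ell)\to0$ with the following property. Let $\mathcal H$ be a nonempty family of subsets of size at most $\ell$ of a finite set, repetitions allowed, such that every set $S$ lies in at most $\kappa^{-|S|}|\mathcal H|$ members. Let $W$ contain each element independently with probability $p\ge L_0\kappa^{-1}\ln\ell$. Then $W$ contains a member of $\mathcal H$ with probability at least $1-\eta(\ell)$.*

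Call $n$ a *record* if $\psi_n>\psi_m$ for all $m<n$. In the next two lemmas, $n$ is a sufficiently large record, $\mathcal F$ is a maximum stable set of $G_n$, and $\mu$ is the uniform distribution on $\mathcal F$. The *measure* of a split is the probability that a member of $\mathcal F$ has this split.

Let $E(\sigma)$ be the set of the $N$ unordered pairs of cyclically consecutive nodes of $\sigma$. A split whose smaller side has $k$ nodes is *small* if $k<\sqrt N$, and *central* if $k\ge N/2-\sqrt N$. The *distance* of two splits $\{A,B\}$ and $\{A',B'\}$ is $\min(|A\triangle A'|,|A\triangle B'|)$.

**(5.3) Lemma.**

(a) *For every set $S$ of pairs, $\mu(S\subseteq E(\sigma))\le(24/N)^{|S|}$.*

(b) *A split which is neither small nor central has measure at most $2^{-\sqrt N}$. A central split whose larger side has $m$ nodes has measure $O(N^{3/2})\,\psi_m/\psi_n$.*

(c) *Fix an integer $t\ge1$. For two central splits at distance at least $2t$, the probability that a member of $\mathcal F$ has both is $O(N^{7/2-t})$.*

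**Proof.** A set of orderings covered by $u$ copies of $G_m$, where $m<n$, has probability at most

$$\frac{u\,\alpha_m}{\alpha_n}\ =\ u\,4^{n-m}\,\frac{m!}{n!}\cdot\frac{\psi_m}{\psi_n},\qquad\text{and here } \frac{\psi_m}{\psi_n}<1. \tag{5.4}$$

(a) Let $1\le s=|S|\le n-1$. We may assume that $S$ is a union of disjoint paths. They can be oriented in at most $2^s$ ways, and each way leaves a copy of $G_{n-s}$. So (5.4) gives the bound $8^s(n-s)!/n!\le(8e/n)^s\le(24/N)^s$. For $s\ge n$ we use a subset of size $n-1$ and the inequality $(8e/n)^{n-1}\le(24/N)^N$, which holds for large $n$ because $8e<24$.

(b) Let the sides have $k\le m$ nodes. The orderings with this split are covered by $k!$ copies of $G_m$. So the measure is at most

$$N f(k)\,\psi_m/\psi_n,\qquad f(k):=4^k\Big/\binom Nk .$$

For $N/2-\sqrt N-1\le k\le N/2$ we have $\binom Nk=\Theta(2^N/\sqrt N)$. This proves the second statement.

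The function $f$ is log-convex, so on the range $\sqrt N\le k<N/2-\sqrt N$ it is largest at an end. At the lower end $f(k)\le(4k/N)^k$. At the upper end $f(k)=O(\sqrt N\,4^{-\sqrt N})$. This proves the first statement.

(c) Name the sides so that the distance is $|A\triangle A'|\le N/2$. Put $a=|A|$, $b=|B|$, $i=|A\setminus A'|$ and $j=|A'\setminus A|$. Since $|i-j|\le2\sqrt N$, we have $i,j\le N/4+\sqrt N\le0.6\min(a,b)$. In particular, $A\cap A'$ and $B\cap B'$ are nonempty, and they are intervals of every ordering that has both splits.

Fixing everything except the order inside $A\cap A'$, we cover these orderings by at most $(i+1)!\,(j+1)!\,(b-j)!$ copies of $G_{a-i}$. By (5.4) their probability is at most

$$(i+1)(j+1)\,\frac{a!\,b!}{n!}\cdot\frac{4^{\,b+i}}{\binom ai\binom bj}.$$

By symmetry the same bound holds with $4^{a+j}$ in place of $4^{b+i}$, and hence also with their geometric mean $2^{N+i+j}$. As $a!\,b!/n!=O(N^{3/2}2^{-N})$, the probability is at most

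$$O(N^{7/2})\,g(a,i)\,g(b,j),\qquad g(a,i):=2^i\Big/\binom ai .$$

The function $g(a,\cdot)$ is log-convex, equals $1$ at $0$, and is exponentially small at $\lfloor0.6a\rfloor$. So both factors $g$ are at most $1$. One of $i,j$ is at least $t$, and the corresponding factor is $O(N^{-t})$. □

**(5.5) Lemma.** *There is an absolute constant $\varepsilon>0$ such that some central split has measure greater than $\varepsilon$.*

**Proof.** If there is no such split, we shall find two members of $\mathcal F$ without a common split. All $o(1)$ terms refer to $n\to\infty$.

*Step 1: choosing a member inside a random graph.* Let $L=48L_0$ and $p=L\ln N/N$. Let $W$ contain each pair of nodes of $V_0$ independently with probability $p$. If $\mathcal F'\subseteq\mathcal F$ and $\mu(\mathcal F')\ge1/2$, then by (5.3)(a) the sets $E(\rho)$, $\rho\in\mathcal F'$, satisfy the hypothesis of (5.2) with $\kappa=N/48$. So $W$ contains one of them with probability at least $1-\eta(N)$.

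Consider the following network. The source is joined to each possible value $w$ of $W$ with capacity $\Pr(W=w)$. Each $w$ is joined with infinite capacity to all $\rho\in\mathcal F$ with $E(\rho)\subseteq w$. Each $\rho$ is joined to the sink with capacity $2\mu(\rho)$.

A finite cut that uses the sink arcs of exactly the members of $Z\subseteq\mathcal F$ has capacity at least

$$2\mu(Z)+\Pr\big(E(\rho)\subseteq W\text{ for some }\rho\in\mathcal F\setminus Z\big)\ \ge\ 1-\eta(N).$$

A maximum flow therefore defines a randomized rule which, given $w$, either fails or returns a member $\tau(w)\in\mathcal F$ with $E(\tau(w))\subseteq w$. Applied to $W$, the rule fails with probability $o(1)$, and

$$\nu(\rho):=\Pr(\tau(W)=\rho)\ \le\ 2\mu(\rho)\qquad\text{for all }\rho\in\mathcal F. \tag{5.6}$$

*Step 2: popular splits.* Put

$$K=2L+3,\qquad t=\lceil2K+8\rceil,\qquad h=16t^2,\qquad\varepsilon=1/(8h).$$

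Call a split *popular* if it is not small and has measure at least $N^{-K}$. Popular splits are central by (5.3)(b). An ordering has fewer than $N^2$ splits, so there are at most $N^{K+2}$ popular splits.

By (5.3)(c), a member of $\mathcal F$ has two popular splits at distance at least $2t$ with probability $O(N^{2K+4+7/2-t})=o(1)$. Two central splits of one ordering at distance less than $2t$ have corresponding cut points less than $2t$ positions apart. Hence, with probability $1-o(1)$, a member has at most $(4t)^2=h$ popular splits.

Assume now that every popular split has measure at most $\varepsilon$. Choose $\sigma$ according to $\mu$, independently of $\tau(W)$. If $\sigma$ has at most $h$ popular splits, then by (5.6) $\tau(W)$ shares one of them with probability at most $2h\varepsilon=1/4$. So with probability at least $1/2$ the rule succeeds, each of the two orderings has at most $h$ popular splits, and they share none.

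Colour the popular splits red and blue at random. For a pair as just described, all popular splits of $\sigma$ are red and all those of $\tau(W)$ are blue with probability at least $4^{-h}$. Let $\mathcal F_1$ consist of the members whose popular splits are all red, and $\mathcal F_2$ of those whose popular splits are all blue. For some colouring we then have $\mu(\mathcal F_1)\,\nu(\mathcal F_2)\ge\gamma:=4^{-h}/2$. We fix this colouring, so that

$$\mu(\mathcal F_1)\ge\gamma,\qquad\nu(\mathcal F_2)\ge\gamma .$$

*Step 3: deleting a member from the random graph.* Choose $\sigma$ uniformly from $\mathcal F_1$, independently of $W$. Put $W'=W\setminus E(\sigma)$ and $\tau=\tau(W')$. With respect to the law of $W$, the law of $W'$ has the density

$$\Lambda(w)=(1-p)^{-N}\Pr\nolimits_\sigma\big(w\cap E(\sigma)=\emptyset\big).$$

Let $\sigma'$ be an independent copy of $\sigma$, and let $\theta=p/(1-p)$. By (5.3)(a),

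$$\mathbb E\,\Lambda(W)^2=\mathbb E\,(1+\theta)^{|E(\sigma)\cap E(\sigma')|}=\mathbb E\sum_{S\subseteq E(\sigma)}\theta^{|S|}\Pr\nolimits_{\sigma'}\big(S\subseteq E(\sigma')\big)\le1+\frac{(1+24\theta/N)^N-1}{\gamma}=1+o(1).$$

Thus the laws of $W$ and $W'$ have total variation distance $o(1)$. So with probability at least $\gamma-o(1)$ the rule succeeds and $\tau\in\mathcal F_2$. In that case $\sigma$ and $\tau$ share no popular split.

*Step 4: the other splits.* Given $\sigma$, the law of $W'$ has density at most $(1-p)^{-N}\le N^{2L}$. By (5.6),

$$\Pr(\tau=\rho\mid\sigma)\le2N^{2L}\mu(\rho).$$

Hence $\sigma$ and $\tau$ share a split that is neither small nor popular with probability at most $N^2\cdot2N^{2L}N^{-K}=2/N$.

They share no interval of two nodes, because $E(\sigma)\cap E(\tau)=\emptyset$. If they share an interval of $k\ge3$ nodes, then $W$ contains a path through exactly these nodes. The ordering $\sigma$ has $N$ intervals of each size. So they share a small split with probability at most

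$$N\sum_{3\le k<\sqrt N}k!\,p^{k-1}\ \le\ 12Np^2=o(1).$$

With positive probability, therefore, $\sigma$ and $\tau$ are different members of $\mathcal F$ without any common split. By (2.3) they are adjacent, a contradiction. □

**(5.7) Theorem.** *For $n\ge2$,*

$$\alpha(G_n)=\frac{n!}{4^n}\;n^{\frac34\log n+O(1)},\qquad\chi(G_n)=4^n\,n^{-\frac34\log n+O(1)} .$$

**Proof.** We iterate (5.1). After $i$ steps the index lies between $n/2^i$ and $n/2^i+2$. So

$$\log\psi_n\ \ge\ \tfrac32\sum_{0\le i\le\log n}(\log n-i)-O(\log n)\ =\ \tfrac34(\log n)^2-O(\log n).$$

For the upper bound let $\Psi_n=\max_{m\le n}\psi_m$. This maximum is attained at a record. By (5.5) and (5.3)(b), every large record $r$ satisfies $\psi_r=O(r^{3/2})\,\psi_m$ for some $m\le r/2+2\sqrt r$. Hence there is a constant $C$ such that, for all large $n$,

$$\Psi_n\le C\,n^{3/2}\,\Psi_{\lfloor n/2+2\sqrt n\rfloor}.$$

The indices $n_0=n,n_1,\dots$ of this recursion satisfy $\sqrt{n_{i+1}}\le\sqrt{n_i/2}+\sqrt2$. Thus $\sqrt{n_i}\le\sqrt{n/2^i}+5$, and the same summation gives $\log\Psi_n\le\frac34(\log n)^2+O(\log n)$. This proves the formula for $\alpha(G_n)$.

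Clearly $\chi(G_n)\ge n!/\alpha_n$. On the other hand, more than $(n!/\alpha_n)\ln n!$ random images of a maximum stable set cover all vertices with positive probability. So $\chi(G_n)=O(n\log n)\cdot n!/\alpha_n$. □

Finally, the face $P^n_{\rm LO}$ accounts for the cliques and colourings of all of $P^n_{\rm AC}$, up to a factor of two.

**(5.8) Theorem.** *Let $H_n$ be the skeleton of the acyclic subgraph polytope $P^n_{\rm AC}$ of the complete digraph on $n\ge2$ nodes. Then*

$$\omega(G_n)\le\omega(H_n)\le2\,\omega(G_n),\qquad\chi(G_n)\le\chi(H_n)\le2\,\chi(G_n).$$

**Proof.** The lower bounds hold because $P^n_{\rm LO}$ is a face of $P^n_{\rm AC}$. For the upper bounds fix a generic objective $c$ on $P^n_{\rm LO}$. For an acyclic arc set $A$, let $\sigma(A)$ be the ordering of least value that contains $A$.

Let $A,A'$ be adjacent in $H_n$, and put $\sigma=\sigma(A)$ and $\tau=\sigma(A')$. If $\sigma=\tau$, both sets lie in the face formed by the subsets of this tournament. This face is a cube, so they differ in one arc.

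Suppose that $\sigma$ and $\tau$ are different and nonadjacent. As in the proof of (2.3), exchanging their arcs inside some common block $I$ gives two further orderings $\sigma',\tau'$ with the same total value. Exchange also the arcs of $A$ and $A'$ inside $I$. The two resulting sets are contained in $\sigma'$ and $\tau'$, so they are acyclic. Their incidence vectors add up to $x^A+x^{A'}$, so by adjacency they are $A$ and $A'$ in some order. The choice of $\sigma$ and $\tau$ now gives $c(\sigma')+c(\tau')>c(\sigma)+c(\tau)$, a contradiction.

Thus, for adjacent $A$ and $A'$, either $\sigma(A)$ and $\sigma(A')$ are adjacent, or they are equal and $|A|,|A'|$ have different parity. A proper colouring of $H_n$ is obtained by recording the colour of $\sigma(A)$ and the parity of $|A|$. Moreover, a clique of $H_n$ is mapped at most two-to-one onto a clique of $G_n$. □

## 6. Final remarks

The values of an objective function without ties along edges form a proper colouring of $G_n$. By (5.7), such a function takes at least $4^{n-o(n)}$ different values. For a generic objective, the lengths of the longest monotone paths ending in the vertices also form a proper colouring. So *every* generic objective admits a monotone path with at least $4^{n-o(n)}$ vertices. By (3.2), it also admits one with fewer than $9n/11$ steps from any vertex to the optimum.

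The two growth rates are familiar from exact algorithms for ordering problems. Dynamic programming over subsets takes about $2^n$ steps, and recursive halving in polynomial space takes about $4^n$, cf. Bodlaender, Fomin, Koster, Kratsch and Thilikos (2012). The upper bound in (4.1) follows the first scheme and the construction in (5.1) follows the second. We do not claim that our results give lower bounds for algorithms.

We have not determined the polynomial factors in (4.1) and (5.7). In particular, we do not know whether $\omega(G_n)$ is at least a constant multiple of $2^n$.
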